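# A Sharp Threshold for Pointwise Levitin–Polyak Well-Posedness in Convex Parametric Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cone-convex parametric set optimization problems with compact convex feasible sets in $\mathbb R^n$, $n\ge2$. We prove that at Lebesgue almost every solution whose pointwise $\varepsilon$-approximate solution sets have diameter at most $\exp(-c(\log\frac1\varepsilon)^{1-1/n})$ for small $\varepsilon$, this diameter is in fact $O(\varepsilon)$. If the data depend continuously on the parameter, almost every such solution remains an exact solution at all nearby parameters. The exponent $1-1/n$ cannot be lowered in any dimension, even for objectives with values in the plane. For solutions with a uniform Hölder rate, we also bound the volume lost under a perturbation by a power of its size.

*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C31, 28A75.

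*Key words and phrases.* Parametric set optimization, $l$-weak minimal solution, Levitin–Polyak well-posedness, convergence in measure, Nikodym set.

## 1. Introduction

In set optimization, decisions are compared through the sets of outcomes they produce, by means of the order relations of Kuroiwa [14]. We refer to [11] for the theory and its applications. Comparing two sets amounts to infinitely many scalar comparisons, and this affects the size of the solution set. The Pareto set of $m$ smooth strongly convex functions on $\mathbb R^n$ is a smooth image of an $(m-1)$-simplex [6]. In contrast, a strongly convex set optimization problem with values in the plane can have a solution set of positive volume in any $\mathbb R^n$ (Example 3.1). It therefore makes sense to ask how stable almost every solution is.

Zhang et al. [22], Gutiérrez et al. [5] and Crespi et al. [3] developed pointwise and global notions of well-posedness for set optimization. Khoshkhabar-amiranloo [12] and Gupta and Srivastava [4] treated well-posedness in the sense of Levitin and Polyak [16] (LP in short), which allows slightly infeasible points. Xu and Li [21] and Han and Huang [7] proved semicontinuity of solution maps. Tahu et al. [20] introduced pointwise and global LP well-posedness for parametric problems and described them through approximate solution sets. They obtained upper convergence of these sets in general, and lower convergence when the limit is a singleton. Peng et al. [18] gave further sufficient conditions for orders induced by improvement sets. Rates have been studied in vector optimization under the names of strict and sharp efficiency; see Jiménez [8] and Bednarczuk [1].

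We start from the pointwise approximate solution sets $S^e(x,t,\varepsilon)$ of [20] and ask how fast they can shrink. For convex problems in $\mathbb R^n$, $n\geq 2$, we find that a whole range of rates can occur only on a null set. Consider the condition
$$\operatorname{diam}S^e(x,\bar t,\varepsilon)\le\exp\big(-c(\log\tfrac1\varepsilon)^\theta\big)\quad\text{for some }c>0\text{ and all small }\varepsilon>0.\tag{1.1}$$
The case $\theta=1$ is a Hölder rate with an arbitrary exponent.

- If $\theta\ge1-1/n$, then at almost every solution satisfying (1.1) the diameter is $O(\varepsilon)$. If the data are continuous in the parameter, a whole neighbourhood of such a point consists of exact solutions of all nearby problems (Theorems 3.1 and 3.2).
- If $\theta<1-1/n$, both conclusions can fail on a set of positive measure, even for a problem that is globally LP well-posed and pointwise LP well-posed at every solution (Theorem 5.1).

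The positive result requires no smoothness, no strong convexity and no uniformity of (1.1) in $x$. It concerns the given problem, not a generic perturbation of it.

The difficulty is geometric. From each exceptional solution there issues a ray containing no other well-posed solution. Nikodym [17] showed that sets accessible by rays can have positive measure; see also Larman [15]. Caravenna and Daneri [2] excluded a related phenomenon for the faces of one convex function. Our critical modulus has the same form as the one found by Jones and Makarov [10] and Koskela and Rohde [13] for boundaries of conformal and quasiconformal images of a ball, and we borrow from them the idea of summing holes over many scales. The holes here, however, are convex sets of unbounded eccentricity and varying direction, to which the usual covering theorems do not apply. We replace those theorems by a volume argument (Lemma 3.1). The counterexample uses a construction of Nikodym type that is compatible with convex functions.

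Section 2 fixes the setting. Section 3 proves the pointwise results, and Section 4 applies them to the convergence of solution sets. Section 5 shows that the exponent is optimal.

## 2. Preliminaries

Throughout, $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm of $\mathbb R^n$, $\mathcal B[r]$ for the closed ball of radius $r$ about the origin, and $|A|$ for the outer Lebesgue measure of $A$. We put $v_n=|\mathcal B[1]|$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

Let $Y$ be a real normed space, $K\subset Y$ a closed convex pointed cone, and $e\in\operatorname{int}K$, $e\neq 0$. For nonempty $A,B\subset Y$,
$$A\le^l_KB\iff B\subset A+K,\qquad A<^l_KB\iff B\subset A+\operatorname{int}K.$$
Let $T$ be a nonempty subset of a normed space, $\Omega\subset\mathbb R^n$ an open convex set, $M:T\rightrightarrows\Omega$ and $F:\Omega\times T\rightrightarrows Y$. We consider
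$$(\mathrm P(t))\qquad\text{Min }F(x,t)\quad\text{subject to }x\in M(t).$$
The following assumption is in force throughout the paper.

**(A)** Each $M(t)$ is nonempty, compact and convex. Each $F(x,t)$ is nonempty and bounded, and $F(x,t)+K$ is closed. Each $F(\cdot,t)$ is $K$-convex, that is,
$$sF(x,t)+(1-s)F(z,t)\subset F(sx+(1-s)z,t)+K\qquad(x,z\in\Omega,\ 0\le s\le1).$$

Some results also use continuity at a parameter $\bar t$.

**(C)** $M$ is lower semicontinuous at $\bar t$, and for each $x\in\Omega$ the map $F(x,\cdot)$ is continuous at $\bar t$ in the Hausdorff distance.

A point $x\in M(t)$ is an *$l$-weak minimal solution*, or simply a solution, if $w\in M(t)$ and $F(w,t)<^l_KF(x,t)$ imply $F(x,t)<^l_KF(w,t)$. The set of solutions is denoted by $l\text{-WMin}(F,t)$. Following [20], put
$$S^e(x,t,\varepsilon)=\{w\in\Omega\cap(M(t)+\mathcal B[\varepsilon]):F(w,t)\le^l_KF(x,t)+\varepsilon e\},$$
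and let $S^e(t,\varepsilon)$ be the union of these sets over $x\in l\text{-WMin}(F,t)$.

**Definition 2.1** ([20]). In (i) and (ii), $t_k\to\bar t$ and $\varepsilon_k\downarrow0$ are arbitrary sequences.

(i) $(\mathrm P(\bar t))$ is *pointwise LP well-posed* at a solution $\bar x$ if every sequence $x_k\in S^e(\bar x,t_k,\varepsilon_k)$ converges to $\bar x$.

(ii) $(\mathrm P(\bar t))$ is *globally LP well-posed* if every sequence $x_k\in S^e(t_k,\varepsilon_k)$ has a subsequence converging to a solution of $(\mathrm P(\bar t))$.

We use the standard linear scalarization. Let $K^*_e$ be the set of $\lambda\in Y^*$ that are nonnegative on $K$ and satisfy $\lambda(e)=1$. Define
$$f_\lambda(x,t)=\inf_{y\in F(x,t)}\lambda(y),\qquad\Delta_t(w,x)=\sup_{\lambda\in K^*_e}\big(f_\lambda(w,t)-f_\lambda(x,t)\big).$$
Clearly $\Delta_t$ satisfies the triangle inequality.

**Lemma 2.1.** *Let $t\in T$.*

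(i) *The functions $f_\lambda(\cdot,t)$ are convex, and equi-Lipschitz on compact subsets of $\Omega$.*

(ii) *$F(w,t)\le^l_KF(x,t)+\varepsilon e$ if and only if $\Delta_t(w,x)\le\varepsilon$.*

(iii) *If $x$ is a solution, then $\Delta_t(\cdot,x)\ge0$ on $M(t)$. If $x\in M(t)$ and $\Delta_t(\cdot,x)>0$ on $M(t)\setminus\{x\}$, then $x$ is a solution.*

(iv) *$\Delta_t(x,x+s(x-w))\le s\Delta_t(w,x)$ for $s\ge0$, whenever the points belong to $\Omega$.*

*Proof.* Convexity follows from (A). Since $e\in\operatorname{int}K$, the set $K^*_e$ is bounded. Hence the family $f_\lambda(\cdot,t)$ is pointwise bounded, and [19, Theorem 10.6] gives (i). Part (ii) follows by separating points from the closed convex set $F(w,t)+K$.

If $\Delta_t(w,x)<0$, then (ii) gives $F(w,t)<^l_KF(x,t)$. The reverse relation fails because $\Delta_t(x,w)>0$. This proves the first half of (iii). The second half holds because $F(w,t)<^l_KF(x,t)$ implies $\Delta_t(w,x)\le0$.

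Finally, every convex function satisfies $f(x)-f(x+s(x-w))\le s(f(w)-f(x))$, which gives (iv). □

For $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $e=(1,1)$, we identify $\lambda\in[0,1]$ with $(\lambda,1-\lambda)\in K^*_e$. The next lemma will supply our examples.

**Lemma 2.2.** *Let $f:[0,1]\times\Omega\to\mathbb R$ be convex in $x$ and $C^2$ in $\lambda$, with $f$, $\partial_\lambda f$ and $\partial^2_\lambda f$ bounded. Then there are $A>0$ and a map $F_0:\Omega\rightrightarrows\mathbb R^2$ with convex graph and nonempty compact values whose scalarizations are $f(\lambda,x)+A\lambda(1-\lambda)$.*

*Proof.* Choose $A$ so that $\phi(\lambda,x)=f(\lambda,x)+A\lambda(1-\lambda)$ is concave in $\lambda$, and put
$$F_0(x)=\{y\in[-R,R]^2:\lambda y_1+(1-\lambda)y_2\ge\phi(\lambda,x)\text{ for all }\lambda\in[0,1]\}.$$
The graph is convex. If $R$ is large, the tangent line to $\phi(\cdot,x)$ at any $\lambda$ defines a point of $F_0(x)$ at which equality holds for that $\lambda$. □

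## 3. Pointwise LP well-posedness

In this section we show that a weak rate of well-posedness improves itself almost everywhere.

**Definition 3.1.** Let $\bar t\in T$ and $x\in M(\bar t)$.

(i) The point $x$ has *rate* $\theta>0$ if (1.1) holds. The constant and the range of $\varepsilon$ may depend on $x$.

(ii) The point $x$ is *firm* if $x\in\operatorname{int}M(\bar t)$ and, for every unit vector $v$, there is $s>0$ with $x+sv\in\Omega$ and $\Delta_{\bar t}(x,x+sv)>0$.

By Lemma 2.1, a point that has some rate is a solution. Firmness means that every direction improves at least one scalarization.

**Example 3.1.** Let $M=[-2,2]^n$, let $\Omega\supset M$ be bounded, and let $a(\lambda)=(\lambda,\lambda^2,\dots,\lambda^n)$. Apply Lemma 2.2 to $f(\lambda,x)=\|x-a(\lambda)\|^2$. Then
$$\Delta(w,x)=\|w-x\|^2+2\max_\lambda\langle w-x,x-a(\lambda)\rangle.$$
The solution set is the convex hull of $a([0,1])$, which has nonempty interior. Its interior points are firm. At its boundary points, $\operatorname{diam}S^e$ is of order $\sqrt\varepsilon$.

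We first record what firmness implies.

**Theorem 3.1.** *Assume* (C), *and let $\bar x$ be firm for $(\mathrm P(\bar t))$. Then there are neighbourhoods $U$ of $\bar x$ and $U'$ of $\bar t$, and $\kappa>0$, such that*
$$U\subset l\text{-WMin}(F,t),\qquad\operatorname{diam}S^e(x,t,\varepsilon)\le2\varepsilon/\kappa$$
*for all $x\in U$, $t\in U'$ and $\varepsilon\ge0$. In particular, $(\mathrm P(\bar t))$ is pointwise LP well-posed at $\bar x$.*

*Proof.* By (C) and [19, Theorem 10.8], each $f_\lambda$ is jointly continuous at the points of $\Omega\times\{\bar t\}$. For each unit vector $v$ there are $\lambda$ and $s>0$ with $f_\lambda(\bar x+sv,\bar t)<f_\lambda(\bar x,\bar t)$. Compactness of the sphere yields $U$, $U'$ and $\kappa$ with the following property. For all $x\in U$, $t\in U'$ and unit vectors $v$, there are $\lambda$ and $s>0$ such that
$$f_\lambda(x+sv,t)\le f_\lambda(x,t)-\kappa s.$$
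Take $v=(x-w)/\|x-w\|$. Lemma 2.1(iv) gives $\Delta_t(w,x)\ge\kappa\|w-x\|$ for all $w\in\Omega$.

Choose a simplex with vertices in $M(\bar t)$ that contains $\bar x$ in its interior. For $t$ near $\bar t$, the convex set $M(t)$ contains points near these vertices. After shrinking $U$ and $U'$ we therefore have $U\subset M(t)$. Now apply Lemma 2.1(ii) and (iii). □

Taking $T=\{\bar t\}$ shows that the conclusions at $t=\bar t$ do not need (C).

We now develop the volume argument. A *convex distance of distortion $L$* is a function
$$d(w,z)=\sup_{g\in\mathcal G}\,(g(w)-g(z)),$$
where $\mathcal G$ is a family of convex $L$-Lipschitz functions on $\mathbb R^n$ that contains all linear functionals of norm one. It need not be symmetric. It satisfies the triangle inequality, is convex in $w$, and obeys
$$\|w-z\|\le d(w,z)\le L\|w-z\|,\qquad d(z,z+s(z-w))\le s\,d(w,z)\quad(s\ge0).\tag{3.1}$$
The sets $B(z,r)=\{w:d(w,z)\le r\}$ are convex bodies, and $B(z,r)\subset B(y,r+d(z,y))$. Their volumes $V(z,r)=|B(z,r)|$ satisfy
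$$v_n(r/L)^n\le V(z,r)\le v_nr^n,\qquad V(z,sr)\le s^nV(z,r)\quad(s\ge1).\tag{3.2}$$
The last inequality follows from convexity of $d(\cdot,z)$. These properties also show that $V$ is continuous for $r>0$.

Given a nonempty compact set $N$ and $0<\tau\le1/4$, put
$$\rho(y)=\min_{x\in N}d(x,y),\qquad\psi(y)=\min_{x\in N}d(y,x),\qquad b=\frac{\tau^2}{32n^{n+1}}.$$
For $y\notin N$ define
$$\Gamma(w,y)=\sum_{l=0}^{\lceil\log_2(1/b)\rceil}\frac{\mathbf 1_{B(y,2^l\rho(y))}(w)}{V(y,2^l\rho(y))},$$
and let $\Gamma(w,y)=0$ for $y\in N$. Each term has integral one in $w$, so
$$\int\Gamma(w,y)\,dw\le C\log(1/\tau).\tag{3.3}$$
The next lemma bounds integrals in the other variable from below.

**Lemma 3.1.** *Suppose that $0<a\le1$, $d(w,z)\le a$, $\rho(z)\le a$ and $\psi(z)\ge1$. There are radii $a=r_0<r_1<\cdots$ with $r_{i+1}\le2r_i$ for which the following holds. Put*
$$\tau_i=\tfrac13\log(r_{i+1}/r_i),\qquad I=\{i:\tau_i\ge\tau,\ r_{i+1}\le1\}.$$

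(i) *For all $i$, $\;2^iaV(z,a)\le v_nr_i^{n+1}$.*

(ii) *For each $i\in I$ there is an ellipsoid $R_i$ all of whose points $y$ satisfy*
$$d(z,y)\le r_{i+1},\qquad br_{i+1}\le\rho(y)\le r_{i+1},\qquad\rho(y)V(y,\rho(y))\ge b^{n+1}2^iaV(z,a).$$

(iii) *For every Borel function $g\ge0$,*
$$\int\Gamma(w,y)g(y)\,dy\ge c\sum_{i\in I}\tau_i^n\inf_{R_i}g.$$

*Proof.* **Choice of radii.** For $r\ge a$ let
$$G(r)=\max\{V(y,r):d(z,y)\le r-a\}.$$
This function is nondecreasing, and it is right-continuous by compactness. Also $G(a)=V(z,a)$. Let $r_{i+1}$ be the least $r$ with $rG(r)\ge2r_iG(r_i)$. Then $r_i<r_{i+1}\le2r_i$ and
$$r_jG(r_j)\ge2^{j-i}r_iG(r_i)\qquad(j\ge i).\tag{3.4}$$
Together with (3.2), this gives (i).

**The sets $R_i$.** Fix $i\in I$ and put $s_i=(1+2\tau_i)r_i$. Since $s_i<r_{i+1}$, we have $G(s_i)\le2G(r_i)$. Let $u$ attain the maximum in $G(r_i)$, and let $A=B(u,r_i)$. If $d(u,y)\le2\tau_ir_i$, then $d(z,y)\le s_i-a<1\le\psi(z)$. For every such $y$, therefore,
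$$y\notin N,\qquad A\subset B(y,s_i),\qquad V(y,s_i)\le2|A|.\tag{3.5}$$

By John's theorem [9], there are a point $o$ and an ellipsoid $E$ centred at the origin with $o+E\subset A\subset o+nE$. If a convex body $A'\supset A$ contains a point on the boundary of $o+mE$, then it contains a cone over a central section of $o+E$ of volume at least $m|E|/(2n)$. Hence
$$A'\supset A\ \text{ and }\ |A'|\le2|A|\quad\Longrightarrow\quad A'-A'\subset8n^{n+1}E.\tag{3.6}$$

Define
$$R_i=u+\tau_i(u-o)+\tfrac{\tau_i}2E,\qquad R_i^+=u+\tau_i(u-o)+\tau_iE.$$
Then $|R_i|\ge(\tau_i/2n)^nG(r_i)$. Since $R_i^+\subset u+\tau_i(u-A)$, (3.1) gives $d(u,y)\le\tau_ir_i$ on $R_i^+$. In particular $R_i^+$ misses $N$. Moreover $d(z,y)$, $d(w,y)$ and $\rho(y)$ are all at most $s_i$ on $R_i^+$.

**The lower bound for $\rho$.** Let $y\in R_i$, and choose $x\in N$ with $d(x,y)=\rho(y)>0$. Put
$$y'=y+\frac{\tau_ir_i}{\rho(y)}(y-x).$$
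By (3.1), $d(y,y')\le\tau_ir_i$, so (3.5) applies to $y'$. The body $B(y',s_i)$ contains both $y$ and $y'$. Thus (3.6) gives
$$x-y\in\frac{8n^{n+1}\rho(y)}{\tau_ir_i}E.$$
On the other hand, $x\notin R_i^+$ and $y+\frac{\tau_i}2E\subset R_i^+$. It follows that
$$\rho(y)\ge\frac{\tau_i^2r_i}{16n^{n+1}}\ge br_{i+1}\ge bs_i.$$
By (3.2) and (3.5),
$$\rho(y)V(y,\rho(y))\ge b^{n+1}s_iV(y,s_i)\ge b^{n+1}r_iG(r_i).$$
With (3.4), this proves (ii).

**The integral.** For $y\in R_i$ let $l(i,y)=\lceil\log_2(s_i/\rho(y))\rceil$. This index occurs in the sum defining $\Gamma(w,y)$, and the corresponding term is at least
$$1/V(y,2s_i)\ge2^{-n-1}/G(r_i).$$
Suppose that $i<j$, $y\in R_i\cap R_j$ and $l(i,y)=l(j,y)$. Then $s_j\le2s_i$, and
$$2^{j-i}r_iG(r_i)\le r_jG(r_j)\le s_jV(y,s_j)\le2^{n+1}s_iV(y,s_i)\le2^{n+3}r_iG(r_i).$$
So each term is used by at most $n+4$ indices. Consequently
$$\Gamma(w,y)\ge c\sum_{i\in I}\mathbf 1_{R_i}(y)/G(r_i).$$
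Multiplying by $g$ and integrating proves (iii). □

We now connect this lemma with the problem. Fix $\bar t$ and write $M=M(\bar t)$. Let $L_0\ge1$ be a common Lipschitz constant of the functions $f_\lambda(\cdot,\bar t)$ on $M$. Extend them from $M$ to convex $L_0$-Lipschitz functions on $\mathbb R^n$ by
$$x\mapsto\min_{w\in M}\big(f_\lambda(w,\bar t)+L_0\|x-w\|\big).$$
Let $\Delta$ be formed from the extensions, so that $\Delta=\Delta_{\bar t}$ on $M\times M$. For $0<\varepsilon<1$,
$$d_\varepsilon(w,z)=\max\{\|w-z\|,\,3\Delta(w,z)/\varepsilon\}$$
is a convex distance of distortion $3L_0/\varepsilon$. For $0<a<1$, let $N(\varepsilon,a)$ be the set of $x\in M$ with the following two properties:

(a) $\|w-x\|\le a/3$ for every $w\in M$ with $\Delta(w,x)<\varepsilon$;

(b) there is $z\in M$ with $\|x-z\|=a$ and $\Delta(x,z)\le a\varepsilon/3$.

Both conditions are closed, so $N(\varepsilon,a)$ is compact.

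**Lemma 3.2.** (i) *If $x$ is not firm, $x+\mathcal B[a]\subset M$ and $\operatorname{diam}S^e(x,\bar t,\varepsilon)\le a/3$, then $x\in N(\varepsilon,a)$.*

(ii) *For each $x\in N(\varepsilon,a)$ there is $z$ with $d_\varepsilon(x,z)=a$ and $d_\varepsilon(z,y)\ge2$ for all $y\in N(\varepsilon,a)$.*

*Proof.* In (i), the bound on the diameter gives (a), and the failure of firmness gives (b).

In (ii), take $z$ from (b). Suppose that $d_\varepsilon(z,y)<2$ for some $y\in N(\varepsilon,a)$. Then $\Delta(z,y)<2\varepsilon/3$ and $\Delta(x,y)<\varepsilon$. Property (a) at $y$ gives $\|x-z\|\le2a/3$, a contradiction. □

We can now prove the main result.

**Theorem 3.2.** *Let $\bar t\in T$. Almost every point of $M(\bar t)$ that has rate $1-1/n$ is firm.*

*Proof.* Fix a positive integer $m$. Let $a_k=\exp(-4^k)$, and define $\varepsilon_k$ by
$$\exp\big(-\tfrac1m(\log\tfrac1{\varepsilon_k})^{1-1/n}\big)=a_k/3.$$
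The boundary of $M$ is null. By Lemma 3.2(i), it suffices to show that
$$N=\bigcap_{k\ge k_1}N(\varepsilon_k,a_k)$$
is null for every $m$ and $k_1$. Assume that $N\ne\emptyset$. In this proof, constants may also depend on $m$ and $L_0$.

Let $k$ be large, and put $J=4^k$ and $a=a_k$. The distortion $L$ of $d_{\varepsilon_k}$ satisfies
$$\log_2(L^na^{-n-1})\le P:=C_1J^{n/(n-1)}$$
with a constant $C_1$ independent of $k$. Put $\tau=J/(16P)$. Write $\rho_k$, $b_k$ and $\Gamma_k$ for the objects associated with $d_{\varepsilon_k}$, $N$ and $\tau$, and define
$$D_k=\{y:b_ka_k\le\rho_k(y)\le\sqrt{a_k}\}.$$

For $x\in N$, apply Lemma 3.1 with $w=x$ and with $z$ from Lemma 3.2(ii). Let $p$ be the last index with $r_p\le\sqrt a$. Lemma 3.1(i) and (3.2) give $p\le P$. Since $r_p>\sqrt a/2$,
$$\sum_{i<p}\tau_i=\tfrac13\log(r_p/a)\ge J/8.$$
The indices with $\tau_i<\tau$ contribute at most $P\tau=J/16$ to this sum. The remaining indices $i<p$ belong to $I$ and satisfy $R_i\subset D_k$. Therefore
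$$\int_{D_k}\Gamma_k(x,y)\,dy\ge c\,\tau^{n-1}J=c\,(16C_1)^{1-n}.$$
Integrate over $x\in N$ and use (3.3). As $\log(1/\tau)\le Ck$, we obtain
$$|D_k|\ge c|N|/k.\tag{3.7}$$

For large $k$ the sets $D_k$ are pairwise disjoint. Indeed, if $j>k$, then $d_{\varepsilon_j}\ge d_{\varepsilon_k}$. Hence every $y\in D_j$ satisfies
$$\rho_k(y)\le\rho_j(y)\le\sqrt{a_j}\le a_k^2<b_ka_k,$$
where we used $b_k\ge\exp(-Ck)$. All the sets $D_k$ lie in $N+\mathcal B[1]$, so $\sum_k|D_k|<\infty$. By (3.7), $|N|=0$. □

**Remark 3.1.** Convexity cannot be dropped from Theorem 3.2, even for Hölder rates. Let $Z\subset[0,1]$ be the Smith–Volterra–Cantor set and let $\phi'=\operatorname{dist}(\cdot,Z)$. Every interval of length $r\le1$ contains an interval of length $cr^2$ that misses $Z$, so $\phi$ increases on it by at least $cr^4$. On $M=[0,1]^n$, consider the objectives $\pm\phi(x_1),\pm x_2,\dots,\pm x_n$ with $K=\mathbb R^{2n}_+$. Every point has a Hölder rate. The linear rate fails whenever $x_1\in Z$, which happens on a set of positive measure.

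Iterating Lemma 3.1 gives a quantitative estimate from information at a single tolerance.

**Proposition 3.1.** *If $\gamma\ge2$ and $3L_0/\varepsilon\le a^{-\gamma}$, then*
$$|N(\varepsilon,a)|\le C\,|M+\mathcal B[1]|\;a^{c/(\gamma^{n-1}\log\gamma)}.$$

*Proof.* Use $d=d_\varepsilon$ and $N=N(\varepsilon,a)$, which we may assume nonempty. Put
$$\mu=2(1+n+n\gamma),\qquad\tau=\frac1{6\mu},\qquad\varphi(y)=\rho(y)^{1-\mu}V(y,\rho(y)).$$
Let $\nu\ge\log(1/b)$ be a number to be fixed below, and put $\beta=1/(\mu\nu)$. The constants below do not depend on $\nu$.

Let $(w,z,a')$ satisfy the hypotheses of Lemma 3.1, and write $\varphi_0=(a')^{1-\mu}V(z,a')$. We claim that
$$\varphi_0^\beta\le C+\frac C{\tau^{n-1}\nu}\int_{\bigcup_{i\in I}R_i}\Gamma(w,y)\varphi(y)^\beta\,dy.\tag{3.8}$$
Note that $\exp(3\mu\tau_j)<2$ whenever $\tau_j<\tau$.

Suppose first that $\sum_{i\in I}\tau_i\ge\nu$. Take an initial segment of $I$ over which the sum lies in $[\nu,\nu+1]$. For $i$ in this segment and $y\in R_i$, Lemma 3.1(ii) gives
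$$\varphi(y)\ge b^{n+1}\varphi_0\,2^i\exp\Big(-3\mu\sum_{j\le i}\tau_j\Big)\ge\tfrac12b^{n+1}\varphi_0\exp(-3\mu(\nu+1)).$$
Thus $\varphi(y)^\beta\ge c\varphi_0^\beta$, and Lemma 3.1(iii) gives (3.8).

Otherwise, let $p$ be the last index with $r_p\le1$. Then $r_p>1/2$, and Lemma 3.1(i) gives
$$v_n\ge\varphi_0\,2^pr_p^\mu\exp\Big(-3\mu\sum_{j<p}\tau_j\Big)\ge\varphi_0\,2^{-\mu}\exp(-3\mu\nu).$$
Hence $\varphi_0^\beta\le C$, and the claim is proved.

Now consider the compact set
$$D=\{y:ba\le\rho(y)\le1,\ \ \psi(y)+2\rho(y)/b\ge2\}\subset M+\mathcal B[1].$$
The function $\varphi$ is bounded on $D$. Let $w\in D$ and $a'=2\rho(w)/b$.

If $a'>1$, then $\varphi(w)\le v_n(2/b)^\mu$, so $\varphi(w)^\beta\le C$.

If $a'\le1$, then $\psi(w)\ge1$, and Lemma 3.1 applies to $(w,w,a')$. For $y\in R_i$ we have $\rho(y)\ge br_{i+1}\ge2\rho(w)$. Hence
$$\tfrac2b(\rho(y)-\rho(w))\ge r_{i+1}\ge d(w,y)\ge\psi(w)-\psi(y),$$
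which shows that $R_i\subset D$. Also $\varphi(w)\le(2/b)^\mu\varphi_0$, so $\varphi(w)^\beta\le C\varphi_0^\beta$.

In both cases,
$$\varphi(w)^\beta\le C+\frac C{\tau^{n-1}\nu}\int_D\Gamma(w,y)\varphi(y)^\beta\,dy.$$
Choose $\nu=C_2\tau^{1-n}\log(1/\tau)$ with $C_2=C_2(n)$ large. Integrating over $D$ and using (3.3), we can absorb the last term. This gives $\int_D\varphi^\beta\le C|D|$.

Finally, let $x\in N$, and apply (3.8) to $(x,z,a)$ with $z$ from Lemma 3.2(ii). Again $R_i\subset D$, because $\psi(y)\ge2-r_{i+1}\ge2-\rho(y)/b$ on $R_i$. By (3.2), $\varphi_0\ge v_na^{-\mu/2}$. Integration over $N$ yields $|N|a^{-1/(2\nu)}\le C|D|$. Since $\nu\le C\gamma^{n-1}\log\gamma$, the result follows. □

Above the critical exponent, the alternative to a linear rate therefore holds at every small tolerance.

**Corollary 3.1.** *Let $\theta>1-1/n$. For almost every $x\in M(\bar t)$, either $x$ is firm or*
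$$\operatorname{diam}S^e(x,\bar t,\varepsilon)>\exp\big(-(\log\tfrac1\varepsilon)^\theta\big)\quad\text{for all sufficiently small }\varepsilon>0.$$

*Proof.* We may assume that $\theta<1$. By Lemma 3.2(i), an interior point for which both alternatives fail belongs to infinitely many of the sets
$$N_j=N\big(\exp(-j-1),\,3\exp(-j^\theta)\big).$$
For large $j$, Proposition 3.1 applies with $\gamma=2j^{1-\theta}$. It gives
$$|N_j|\le C|M+\mathcal B[1]|\exp(-cj^{\,n\theta-n+1}/\log j).$$
These bounds are summable, and the Borel–Cantelli lemma completes the proof. □

## 4. Global LP well-posedness

Global LP well-posedness gives upper Hausdorff convergence of the approximate solution sets. With a pointwise rate we obtain two-sided convergence in measure, even for the exact solution sets. We write $\triangle$ for symmetric difference.

**Theorem 4.1.** *Assume* (C). *Let $(\mathrm P(\bar t))$ be globally LP well-posed, and suppose that almost every point of $S=l\text{-WMin}(F,\bar t)$ has rate $1-1/n$. If $t_k\to\bar t$ and $\varepsilon_k\downarrow0$, then*
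$$|S^e(t_k,\varepsilon_k)\,\triangle\,S|\to0\qquad\text{and}\qquad|l\text{-WMin}(F,t_k)\,\triangle\,S|\to0.$$

*Proof.* Definition 2.1(ii) implies that $S$ is compact and that each open set containing $S$ contains $S^e(t_k,\varepsilon_k)$ for large $k$; see [20, Theorem 4.9]. Hence $|S^e(t_k,\varepsilon_k)\setminus S|\to0$.

By Theorems 3.1 and 3.2, the union of the open neighbourhoods $U$ from Theorem 3.1 has full measure in $S$. Every compact subset of this union lies in $l\text{-WMin}(F,t_k)$ for large $k$. Hence $|S\setminus l\text{-WMin}(F,t_k)|\to0$. Both assertions follow, because $l\text{-WMin}(F,t_k)\subset S^e(t_k,\varepsilon_k)$. □

A uniform Hölder rate gives a Hölder bound for the volume of the solutions that are lost.

**Theorem 4.2.** *Let $\bar t,t\in T$ and $0<\alpha\le1$. Let $W\subset M(\bar t)$ satisfy*
$$\operatorname{diam}S^e(x,\bar t,\varepsilon)\le H\varepsilon^\alpha\qquad(x\in W,\ 0<\varepsilon\le1).$$
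*Suppose that $0<\delta<1$, that $M(\bar t)\subset M(t)+\mathcal B[\delta]$, and that $|f_\lambda(x,t)-f_\lambda(x,\bar t)|\le\delta$ for all $x\in M(\bar t)$ and $\lambda\in K^*_e$. Then*
$$|W\setminus l\text{-WMin}(F,t)|\le C'\delta^{\,c\alpha^n/\log(2/\alpha)}.$$
*Here $c$ depends only on $n$, and $C'$ depends only on $n,\alpha,H,L_0$ and $\operatorname{diam}M(\bar t)$.*

*Proof.* We may assume that $H\ge2$ and that $\delta$ is small. Put $\varepsilon=\sqrt\delta$ and $a=3H\varepsilon^\alpha$. The points of the convex set $M(\bar t)$ within distance $a$ of its boundary have measure at most $C'a$.

Let $x\in W\setminus l\text{-WMin}(F,t)$ satisfy $x+\mathcal B[a]\subset M(\bar t)$. Then $x+\mathcal B[\delta]\subset M(t)+\mathcal B[\delta]$, so $x\in M(t)$ by separation. By Lemma 2.1(iii), some $w\ne x$ has $\Delta_t(w,x)\le0$. Put
$$z=x+a(x-w)/\|x-w\|.$$
Lemma 2.1(iv) gives $\Delta_t(x,z)\le0$, and hence $\Delta_{\bar t}(x,z)\le2\delta\le a\varepsilon/3$. Thus $x\in N(\varepsilon,a)$. For small $\delta$, Proposition 3.1 applies with $\gamma=2/\alpha$ and gives the estimate. □

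**Remark 4.1.** If the hypotheses hold for all solutions at both parameters, with the roles of $t$ and $\bar t$ interchangeable, the same bound holds for the symmetric difference of the two solution sets. The exponent does not depend on $Y$ or $K$. For vector problems it is therefore independent of the number of objectives.

## 5. Optimality of the exponent

We now show that the rate assumed in Theorem 3.2 cannot be relaxed to any smaller exponent.

**Theorem 5.1.** *For every $n\ge2$ there is a problem with $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $T=[0,1]$, compact values and a fixed feasible ball $M\subset\mathbb R^n$, satisfying* (A) *and, at every parameter,* (C), *together with a Borel set $N\subset\operatorname{int}M$ of positive measure, such that:*

(i) *every $(\mathrm P(t))$ is globally LP well-posed, and pointwise LP well-posed at each of its solutions;*

(ii) *at $t=0$, almost every point of $N$ has every rate $\theta<1-1/n$;*

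(iii) *for every $x\in N$, we have $\operatorname{diam}S^e(x,0,\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$, and $x$ is not a solution of $(\mathrm P(t))$ for any $t>0$.*

*Proof.* Let $M=\mathcal B[2\sqrt n]$, and let $\Omega$ be the interior of $\mathcal B[3\sqrt n]$.

**Step 1. The set $N$.** If $x=P+s(u,-1)$ with $s>0$ and $u\in\mathbb R^{n-1}$, we call $s$ the *depth* and $u$ the *slope* of $x$ seen from $P$. The *pyramid* with apex $P$, axis $\beta$, aperture $\alpha$ and height $H$ is
$$\{P+s(u,-1):0\le s\le H,\ \|u-\beta\|_\infty\le\alpha\}.$$
For a large $k_0$, put
$$\eta_k=\frac1{\lceil(k+k_0)^{1/n}\log(k+k_0)\rceil}\le\frac1{20},\qquad\alpha_0=1,\qquad\alpha_{k+1}=\eta_k^{n+2}\alpha_k.$$
Generation $0$ consists of the pyramid $Q_0$ with apex $0$, axis $0$, aperture $1$ and height $1$.

Let $Q$ belong to generation $k$, with apex $P$, axis $\beta$, aperture $\alpha_k$ and height $H$. Put
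$$\sigma=\eta_kH,\qquad P^*=P+\sigma(\beta,-1).$$
Let $Q^-$ be the part of $Q$ at depth at least $9\sigma$ from $P$. The ray from $P^*$ with slope $u$ leaves $Q$ at depth $\ell(u)$, where
$$\frac1{\ell(u)}=\max\Big\{\frac1{H-\sigma},\ \frac{\|u-\beta\|_\infty-\alpha_k}{\alpha_k\sigma}\Big\}.$$
Tile $\mathbb R^{n-1}$ by a grid of cubes of side $2(1+\eta_k^n)\alpha_{k+1}$. For each centre $\beta'$, take the tallest pyramid inside $Q$ with apex $P^*$, axis $\beta'$ and aperture $\alpha_{k+1}$. Those of height at least $8\sigma$ are the *children* of $Q$, and all children together form generation $k+1$.

Points of $Q^-$ have slopes from $P^*$ within $\frac98\alpha_k$ of $\beta$ in the maximum norm, and the same bound holds for the axes of the children. Thus $Q$ has at least one and at most $\eta_k^{-C}$ children.

The function $1/\ell$ is Lipschitz with constant $1/(\alpha_k\sigma)$. Hence $\ell$ varies on each cube by a factor of at most $1+4\eta_k^{n+1}$. So each new pyramid fills all but a fraction $C\eta_k^n$ of the part of $Q$ whose slopes lie in its cube. The discarded pyramids, and the part of $Q$ above $P^*$, lie in $Q\setminus Q^-$, which has measure $(9\eta_k)^n|Q|$. Therefore the children cover all but $C\eta_k^n|Q|$ of $Q$.

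Let $N$ consist of the points that belong, in every generation, to one of the sets $Q^-$. We remove from $N$ a null set, namely the boundaries of all pyramids $Q$ and the hyperplanes at depths $8H/q$, $q\in\mathbb N$, from the corresponding points $P^*$. Pyramids of one generation have disjoint interiors. Hence
$$|N|\ge|Q_0|\Big(1-C\sum_k\eta_k^n\Big)>0$$
if $k_0$ is large.

Each $x\in N$ lies in a unique chain of pyramids $Q_k(x)$, with apexes $P_k$, axes $\beta_k$ and heights $H_k$. The axes are bounded, and
$$\operatorname{diam}Q_k(x)\le CH_k\le C\zeta_k,\qquad\text{where }\zeta_k=\exp\Big(-\sum_{i<k}\eta_i\Big).$$
Let $s_k$ and $u_k$ be the depth and slope of $x$ seen from $P_k$, and let $\sigma_k=\eta_kH_k$. Then $s_k\ge9\sigma_k$ and
$$u_{k+1}-u_k=\frac{\sigma_k}{s_k-\sigma_k}(u_k-\beta_k).\tag{5.1}$$
So $u_k$ converges to a limit $u(x)$, and $\|u(x)-u_k\|_\infty\le\alpha_k$. Put $\xi(x)=(-u(x),1)$, which is bounded on $N$. For a convex function $g$ and $x\in N$, define the left derivative
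$$\mathcal Dg(x)=\lim_{r\downarrow0}\frac{g(x)-g(x-r\xi(x))}r.$$

**Step 2. Separating a child from its siblings.** Let $Q$ be as above, let $Q'$ be a child with axis $\beta'$, and let $q$ be an integer with $8\le q\le1/\eta_k$. Let $s$ denote depth from $P^*$, regarded as an affine function on $\mathbb R^n$. Put $D=8H/q\ge8\sigma$. We construct a convex $1$-Lipschitz function $p\ge0$ on $\mathbb R^n$ such that:

(p1) $p=0$ on $Q'\cap\{s\ge D\}$;

(p2) $p$ is nondecreasing in the direction $(-\beta',1)$;

(p3) $\mathcal Dp\ge0$ on $N\cap Q'$, and $\mathcal Dp\ge\alpha_k\eta_k^{Cq}$ on $N\cap(Q\setminus Q')$.

Consider the $2(n-1)$ affine functions $l_j(u)=\pm(u^i-\beta'^i)-\alpha_{k+1}$, where superscripts denote coordinates. Let $v_j$ be the affine function on $\mathbb R^n$ determined by $v_j(P^*+s(u,-1))=s\,l_j(u)$. On $\{s>D/2\}$ put
$$\pi_j=\frac{(v_j)_+^{q+1}}{(s-D/2)^q},\qquad\pi=\sum_j\pi_j.$$
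Each $\pi_j$ is the perspective of a convex function composed with an affine map, so it is convex. It is also $C^1$. It is nondecreasing in the direction $(-\beta',1)$, along which $v_j$ increases and $s$ decreases.

On $Z=Q\cap\{s\ge D\}$ we have $(v_j)_+/(s-D/2)\le6\alpha_k$. Hence
$$\|\nabla\pi\|\le A:=Cq(6\alpha_k)^q\quad\text{on }Z.$$
Let $\tilde\pi$ be the supremum of $0$ and of the tangent affine functions of $\pi$ at points of $Z$. It is convex and $A$-Lipschitz on $\mathbb R^n$, and it equals $\pi$ on $Z$. With $C_0=1+\sup_N\|\xi\|$, define
$$p=\frac{\tilde\pi/A+C_0(D-s)_+}{1+C_0}.$$
Properties (p1) and (p2) follow.

To prove (p3), let $x\in N\cap Q$. If $s(x)<D$, then $\mathcal Dp(x)\ge1/(1+C_0)$. Otherwise $x\in\operatorname{int}Z$, and the terms with $v_j(x)\le0$ have zero derivative at $x$. If $x\in Q'$, all terms are of this kind.

Suppose that $x$ lies in another child, with axis $\beta''$. Then $v_j(x)>0$ for at least one $j$. For every such $j$, the spacing of the grid gives
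$$l_j(\beta'')>0,\qquad w:=l_j(u_{k+1})\ge2\eta_k^n\alpha_{k+1}.$$
We have $\sigma_{k+1}\le\sigma$ and $8\sigma\le s\le H$, and also $\alpha_{k+2}\le\frac12w\sigma/s$. By (5.1),
$$l_j(u(x))\le w\Big(1+\frac\sigma{s-\sigma}\Big)+\alpha_{k+2}\le w\Big(1+\frac{2\sigma}s\Big)\le\frac{v_j(x)}{s-2\sigma}.$$
Since $\mathcal Dv_j=-l_j(u(x))$ and $\mathcal Ds=-1$, it follows that
$$\frac{\mathcal D\pi_j}{\pi_j}\ge\frac q{s-D/2}-\frac{q+1}{s-2\sigma}=\frac1{s-2\sigma}\Big(\frac{q(D/2-2\sigma)}{s-D/2}-1\Big)\ge\frac1H.$$
The last inequality uses $q(D/2-2\sigma)\ge qD/4=2H$. Moreover,
$$\pi_j(x)\ge sw^{q+1}\ge\eta_kH\,(\eta_k^{2n+2}\alpha_k)^{q+1}.$$
Division by $A(1+C_0)$ proves (p3).

**Step 3. A family of strictly convex functions.** A *word* is a sequence $\omega=(Q_{k+1},q_k)_{k\ge0}$ in which $Q_{k+1}$ is a child of $Q_k$ and $q_k\in\{8,\dots,1/\eta_k\}$. Let $p_k$ be the function from Step 2 for $(Q_k,Q_{k+1},q_k)$, and let
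$$b_k(z)=\big(\|z-P_k\|^2-4(\operatorname{diam}Q_k)^2\big)_+.$$
This function is convex, is $C$-Lipschitz on $\Omega$, and vanishes near $Q_k$. For a large constant $C_3=C_3(n)$, define
$$g_\omega=\sum_{k\ge0}\Lambda_k(p_k+\alpha_kb_k),\qquad\Lambda_0=1,\quad\Lambda_{k+1}=\Lambda_k\eta_k^{C_3q_k}.$$
On any nondegenerate segment, $b_k$ fails to be affine for large $k$. So $g_\omega$ is strictly convex. We claim that
$$\mathcal Dg_\omega\ge0\quad\text{on }N.\tag{5.2}$$

The Lipschitz constants of the terms are summable, so we may differentiate term by term. If $x\in N$ lies in every $Q_k$, all terms have nonnegative derivative. Otherwise let $k$ be the last index with $x\in Q_k$. The terms of index $j<k$ have nonnegative derivative, and the term of index $k$ contributes at least $\Lambda_k\alpha_k\eta_k^{Cq_k}$.

For $j>k$, the axis of $Q_{j+1}$ is within $C\alpha_k$ of $u(x)$. Hence (p2) and the Lipschitz bound give $\mathcal Dp_j(x)\ge-C\alpha_k$. Also $\alpha_j\mathcal Db_j(x)\ge-C\alpha_k$. These terms together contribute at least $-C\alpha_k\Lambda_{k+1}$, which proves (5.2) for large $C_3$.

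**Step 4. Growth.** To $x\in N$ associate the word $\omega(x)$ given by
$$Q_k=Q_k(x),\qquad q_k(x)=\lceil8H_k/s_{k+1}\rceil.$$
This is a word, because $8\eta_kH_k\le s_{k+1}\le H_k$ and $1/\eta_k$ is an integer. By (p1), $g_{\omega(x)}(x)=0$. Since $g_{\omega(x)}\ge\Lambda_k\alpha_kb_k$,
$$g_{\omega(x)}(z)\le\Lambda_k\alpha_k\zeta_k^2\quad\Longrightarrow\quad\|z-x\|\le C\zeta_k.\tag{5.3}$$

We have $q_k\le1+9H_k/s_k$. The mean of height divided by depth over a pyramid is $n/(n-1)$, so $\int_Nq_k\le C$. It follows that
$$\sum_{k\ge2}\frac{q_k(x)}{k\log^2k}<\infty\quad\text{for almost every }x\in N.$$
For such $x$ we get $\sum_{i<k}q_i(x)=O(k\log^2k)$. Hence, for large $k$,
$$\Lambda_k\alpha_k\zeta_k^2\ge\exp(-C_xk\log^3k),\qquad\zeta_k\le\exp(-ck^{1-1/n}/\log k),\tag{5.4}$$
where $C_x$ depends on $x$.

**Step 5. Realization by planar sets.** An initial word of length $k$ has at most $m_k=\eta_k^{-C_4}$ continuations by one letter. Here $C_4$ is an integer independent of $C_3$. For each initial word $\upsilon$, choose a word $\omega$ extending it and put $G_\upsilon=g_\omega-g_\omega(0)$. If $\upsilon$ has length $k$ and $\upsilon'$ continues it, then
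$$\sup_\Omega|G_{\upsilon'}-G_\upsilon|\le C\prod_{i<k}\eta_i^{C_3}.$$

Assign the interval $[0,1]$ to the empty word. Given the interval $I_\upsilon$ of an initial word of length $k$, cut it into $m_k$ equal parts and give each continuation $\upsilon'$ its own part. Let $I_{\upsilon'}$ be the closed middle third of that part. Choose a smooth function $0\le\chi_{\upsilon'}\le1$ that equals $1$ on $I_{\upsilon'}$, is supported in the interior of the part, and has $C^2$ norm at most $C\prod_{i\le k}(3m_i)^2$. Define
$$f(\lambda,\cdot)=G_\emptyset+\sum_{\upsilon'}\chi_{\upsilon'}(\lambda)(G_{\upsilon'}-G_\upsilon),$$
where $\upsilon$ denotes the predecessor of $\upsilon'$.

The terms of length $k+1$ have disjoint supports in $\lambda$. Their sum has $C^2$ norm in $\lambda$ at most
$$Cm_k^2\prod_{i<k}\big(9\eta_i^{C_3-2C_4}\big),$$
uniformly on $\Omega$. These bounds are summable for large $C_3$. Thus $f$ is jointly continuous and has the regularity in $\lambda$ required by Lemma 2.2.

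The intervals of each word $\omega$ shrink to a point $\lambda_\omega$, and $f(\lambda_\omega,\cdot)=g_\omega-g_\omega(0)$. For every other $\lambda$, the sum telescopes to a convex combination of at most two functions $G_\upsilon$. So every $f(\lambda,\cdot)$ is strictly convex and satisfies (5.2). Take $F_0$ from Lemma 2.2 and put
$$F(x,t)=F_0(x)+tx_ne,\qquad M(t)=M.$$
Then (A) and (C) hold, and
$$\Delta_t(w,x)=\max_{\lambda\in[0,1]}\big(f(\lambda,w)-f(\lambda,x)\big)+t(w_n-x_n).$$

**Step 6. Verification.** The function $\Delta_t(w,x)$ is jointly continuous and strictly convex in $w$. By Lemma 2.1(iii), a point $x\in M$ is a solution if and only if $\Delta_t(\cdot,x)\ge0$ on $M$. In that case $x$ is the only zero of this function in $M$. Compactness of $M$ now gives pointwise LP well-posedness.

For global well-posedness, let $t_k\to t$, $\varepsilon_k\downarrow0$ and $x_k\in S^e(y_k,t_k,\varepsilon_k)$, where $y_k$ solves $(\mathrm P(t_k))$. Along a subsequence, $y_k$ tends to a solution $y$ of $(\mathrm P(t))$, and $x_k$ tends to some $x\in M$ with $\Delta_t(x,y)\le0$. Then $x=y$. This proves (i).

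For $x\in N$ we have $\Delta_0(\cdot,x)\ge g_{\omega(x)}$. By (5.3) and (5.4), for almost every $x\in N$ and all large $k$,
$$\varepsilon\le\exp(-C_xk\log^3k)\quad\Longrightarrow\quad\operatorname{diam}S^e(x,0,\varepsilon)\le C\exp(-ck^{1-1/n}/\log k).$$
Taking the largest admissible $k$ proves (ii).

Finally, let $x\in N$ and $\xi=\xi(x)$. The positive parts of the quotients $(f(\lambda,x-r\xi)-f(\lambda,x))/r$ are continuous in $\lambda$. By convexity and (5.2), they decrease to $0$ as $r\downarrow0$. Dini's theorem gives $\Delta_0(x-r\xi,x)\le o(r)$.

Hence, for every $R>0$, the point $x-R\varepsilon\xi$ belongs to $S^e(x,0,\varepsilon)$ for small $\varepsilon$. For $t>0$ and small $r$ we also have
$$\Delta_t(x-r\xi,x)\le o(r)-tr<0,$$
so $x$ is not a solution of $(\mathrm P(t))$. This proves (iii). □

**Remark 5.1.** In this example,
$$|l\text{-WMin}(F,0)\setminus l\text{-WMin}(F,t)|\ge|N|>0\qquad\text{for every }t>0.$$
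The rate assumption in Theorem 4.1 therefore cannot be replaced by pointwise LP well-posedness at every solution.

## 6. Conclusions

For convex parametric set optimization in $\mathbb R^n$, $n\ge2$, the rate (1.1) forces a linear rate at almost every point where it holds, for all problems satisfying (A), exactly when $\theta\ge1-1/n$. Under (C), almost all of these points remain exact solutions of nearby problems. The results concern Lebesgue measure in the decision space, so they give no information when the solution set is itself null. We have not determined the best exponent in Theorem 4.2.
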